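# Do Stable Least Squares Conclusions Replicate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-sample stability of an Ordinary Least Squares (OLS) regression counts the samples that an adversary must delete to overturn the sign of a chosen coefficient. Auditing this quantity has been proposed as a cheap alternative to replicating a study. But an audit typically examines only datasets that nearly coincide with the original, so it is unclear what it implies about a replication.

We answer this question for replications by subsampling, with no distributional assumptions. Suppose that a $d$-dimensional regression keeps its sign under any $k$ deletions, and rerun it on a random $p$-fraction of the samples. We show that the sign is reproduced with probability at least $(c\min\{1,pk/d\})^d$, and that over a wide range of parameters this is optimal up to the absolute constant $c$. For the *average* replication the exponential loss disappears. The mean of the OLS regressor over all $m$-subsets of $n$ samples in general position is exactly its mean after deleting a suitable random set of expected size $d(n-m)/(m+1)$.

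## 1 Introduction

Many empirical findings amount to the sign of one regression coefficient. A researcher regresses a response on a treatment and a few controls, and reports that the effect is positive. A reader then wants to know whether someone who sampled the same population again would report the same thing.

Classical theory answers through standard errors, whose justification requires a model for the data or bounds on its moments. Broderick, Giordano, and Meager [BGM20] proposed a check that requires neither: count the samples whose removal would overturn the finding. Moitra and Rohatgi [MR22] showed that a fractional version of this count can be provably computed in low dimensions. They motivate such audits as a simpler alternative to replication. This paper studies how far the substitution is justified.

### 1.1 Stability and replication

Regard the audited dataset as the population, and a replication as a random subsample. Suppose that an audit certifies that no deletion of $1\%$ of the data changes the sign. A small replication deletes almost *all* of the data, so the certificate does not apply to it.

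The randomness of the deletion does not obviously help. An outlier that survives sampling at rate $p$ has $1/p$ times its original relative weight, which the auditor's adversary could never arrange. Concentration inequalities do not apply either, since a stable dataset can have arbitrary leverage scores and arbitrarily large residuals. So we ask: *Does stability alone imply that a conclusion replicates?*

### 1.2 Formal problem statement

Fix a matrix $X\in\mathbb R^{n\times d}$ with rows $X_1,\dots,X_n$, and responses $y\in\mathbb R^n$. Following [MR22], let $\mathsf{OLS}(X,y,w)$ be the set of minimizers of $\sum_i w_i(\langle X_i,\beta\rangle-y_i)^2$, and put
$$\operatorname{Stability}(X,y)=\inf\{n-\|w\|_1:\ w\in[0,1]^n,\ \beta\in\mathsf{OLS}(X,y,w),\ \beta_1=0\}.$$
When the minimizer is unique we call it $\beta(w)$. We identify subsets of $[n]$ with their indicator vectors, so $\beta(S)$ is the regressor fitted on $S$. The matrix $X$ is in *general position* if every $d$ of its rows are linearly independent.

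**Definition 1.1.** A set $S\subseteq[n]$ *confirms* the conclusion if $X_S$ has rank $d$ and $\beta_1(S)>0$. The dataset is *$k$-stable* if every set of at least $n-k$ samples confirms the conclusion. The *replication probability* $\operatorname{Rep}_p(X,y)$ is the probability that $S$ confirms the conclusion, when $S$ contains each sample independently with probability $p$.

Suppose that every $n-k$ rows span $\mathbb R^d$, that $\beta_1([n])>0$, and that $\operatorname{Stability}(X,y)>k$. Then the dataset is $k$-stable: if $|R|\ge n-k$, then $\beta_1(w)$ is continuous and nonzero on the segment from $[n]$ to $R$. Our guarantees therefore follow from either a fractional or an integral audit.

### 1.3 Results

Our first result is that stability does imply replication.

**Theorem 1.2.** *Let $k\ge1$ and $0<p\le1/2$. Every $k$-stable dataset in dimension $d$ satisfies*
$$\operatorname{Rep}_p(X,y)\ \ge\ \Big(e^{-28}\min\Big\{1,\frac{pk}{d}\Big\}\Big)^d .$$

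For example, a conclusion that withstands deleting $1\%$ of the data is confirmed by a subsample of expected size $100d$ with probability bounded below in terms of $d$ alone. We have not optimized the constant. The form of the bound, however, is the right one.

**Theorem 1.3.** *There is an absolute constant $C$ such that the following datasets exist.*

*(a) For $d\le k\le n-d$, a $k$-stable dataset with $\operatorname{Stability}(X,y)>k$ and $\operatorname{Rep}_p\le(2e\,pk/d)^d$ for all $p$.*

*(b) For $d\mid n$, $p\le1/4$ and $pn\ge Cd^2$, a $\lfloor n/(2d)\rfloor$-stable dataset with $\operatorname{Stability}(X,y)>n/(2d)$ and $\operatorname{Rep}_p\le0.96^d$.*

*(c) For $d=2$, an integer $1/p\ge2$ and $pn\ge20$, a dataset with $\beta_1([n])>0$, $\operatorname{Stability}(X,y)\ge n-8pn-11/p$ and $\operatorname{Rep}_p\le2/3$.*

Thus, in the setting of (b) and for $d\le k\le n/(2d)$, the $d$-th root of the worst-case replication probability lies between $e^{-28}\min\{1,pk/d\}$ and $\min\{0.96,\,2e\,pk/d\}$. Enlarging a replication beyond about $dn/k$ samples does not remove the exponential loss. Part (c) shows that even stability $n-O(\sqrt n)$ does not make replication nearly certain. We do not know whether the loss remains exponential in $d$ when $k\gg n/d$.

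**Averaging replications.** The situation is much better for the mean of many replications, as computed in bagging or distributed regression. For $|S|\ge d$, let $K(S)$ be the number of non-members of $S$ that precede its $d$-th smallest member. If $S$ is a uniformly random $m$-subset of $[n]$, then $K=K(S)$ is negative hypergeometric, with mean $d(n-m)/(m+1)$.

**Theorem 1.4.** *Let $X$ be in general position. For $0\le t\le n-d$ there is a distribution $\nu_t$ on the $t$-subsets of $[n]$, depending only on $X$, such that for all $y$ and all $d\le m\le n$,*
$$\binom nm^{-1}\sum_{|S|=m}\beta(S)\ =\ \mathbb E_K\,\mathbb E_{T\sim\nu_K}\ \beta([n]\setminus T).$$

In words, discarding all but $m$ samples at random has the same average effect as discarding about $dn/m$ well-chosen ones. The law of $K$ does not depend on the data. Hence the bias of OLS is controlled by the curve that an audit traces out,
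$$L(t)=\min\{\beta_1(w):\ w\in[0,1]^n,\ n-\|w\|_1\le t\}.$$
The resulting bound is sharp for every shape of this curve.

**Theorem 1.5.** *If $X$ is in general position and $d\le m\le n$, then*
$$\binom nm^{-1}\sum_{|S|=m}\beta_1(S)\ \ge\ \mathbb E\,L(K).$$
*For all $\ell_0\ge\dots\ge\ell_{n-d}$ and $\eta>0$, there is a dataset in general position with $|L(t)-\ell_t|\le\eta$ for all $t$, on which the two sides differ by at most $2\eta$ for all $m$.*

If $mk\ge2dn$, the Chernoff bound for sampling without replacement gives $\Pr[K>k]\le e^{-mk/(8n)}$. For a $k$-stable dataset, all but this fraction of the mixture in Theorem 1.4 consists of regressions that confirm the conclusion. By Theorem 1.5, the contribution of the remaining fraction cannot be omitted.

**Fresh data.** If the samples are i.i.d. from any distribution, then a random subsample is distributed as a new study of the same size. Averaging Theorem 1.2 over the data thus bounds the probability that a new study is positive in terms of the probability of passing the audit. Likewise, Theorem 1.5 bounds the mean coefficient of a new study, provided that general position holds almost surely and the expectations exist.

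### 1.4 Organization

Section 2 discusses earlier work, Section 3 records some determinant formulas, and Section 4 explains the ideas of the proofs. Appendices A–D prove Theorems 1.2–1.5, in order.

## 2 Related work

**Robustness auditing.** Most work on finite-sample stability concerns how to compute or certify it [BGM20, MR22, FH23, RH24]. Rubinstein and Hopkins [RH24] list the statistical interpretation of certificates as a future direction. Azar, Feldman, and Nadler [AFN25] study the reverse implication, and show that sub-Gaussian data are stable. Konrad and Kuschnig [KK26] give asymptotic confidence intervals for a population version of stability, under moment conditions and with the control adjustments held fixed. To our knowledge, no earlier result bounds the replication probability or the bias of multiple regression by its stability.

**Subsampled least squares.** Weighting subsample regressors by $\det(X_S^\top X_S)$ recovers the full regressor exactly. This goes back to Jacobi, and underlies the weighted jackknife [Wu86] and volume sampling [DW18]. Unweighted subsampling is biased; see [NGDL26] for recent estimates and corrections. Theorem 1.4 gives an exact formula for the unweighted mean. Its proof uses the complete monotonicity of the inverse determinant, a classical fact studied in depth in [SS14].

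The closest conceptual precedent is due to Cohen et al. [CLM+15]. They show that downweighting a few rows makes all leverage scores small, so that uniform sampling spectrally approximates the reweighted matrix. We borrow the idea of downweighting a few rows. Spectral approximation is not enough for us, since it does not preserve the sign of a coefficient.

**Small deviations.** For $d=1$, Theorem 1.2 is a close relative of Feige's inequality for sums with unbounded variance [Fei06]. For polynomials of degree $d$, the fourth moment method [AGK04] with standard hypercontractivity gives a bound of $p^{O(d)}$, which vanishes as $p\to0$. Global hypercontractivity [KLLM24] removes the dependence on $p$, but requires bounds on all generalized influences, and stability does not supply these. Our replacement uses a capacity inequality of Anari and Oveis Gharan [AO17] and a normalization inspired by operator scaling [Gur04].

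## 3 Preliminaries

Let $X^{(j)}$ be $X$ with column $j$ replaced by $y$. Define
$$D(w)=\det(X^\top\operatorname{diag}(w)X),\qquad N_j(w)=\det(X^\top\operatorname{diag}(w)X^{(j)}),$$
and write $N=(N_1,\dots,N_d)$. By the Cauchy–Binet formula, these polynomials are multi-affine and homogeneous of degree $d$. The same formula shows that for $w\ge0$, $D(w)=0$ implies $N(w)=0$. If $D(w)>0$, Cramer's rule gives Jacobi's formula
$$\beta(w)=\frac{N(w)}{D(w)}=\frac{\sum_J w^J D(J)\beta(J)}{\sum_J w^J D(J)},\tag{1}$$
where $w^J=\prod_{i\in J}w_i$ and $J$ ranges over the $d$-subsets with $D(J)>0$. In particular, $S$ confirms the conclusion if and only if $N_1(S)>0$.

A real polynomial is *real stable* if it is zero, or has no root with all coordinates in the open upper half-plane. (The term is unrelated to finite-sample stability.) We use three standard facts, collected in [AO17, Section 2.1].

- **(S1)** If $C_0$ is symmetric and $C_1,C_2,\ldots\succeq0$, then $\det(C_0+\sum_i z_iC_i)$ is real stable.
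- **(S2)** Real stability is preserved by fixing a variable to a real value, and by applying $1-s\,\partial_{z_i}\partial_{z_j}$ with $s>0$.
- **(S3)** If $c_{00}+c_{10}x+c_{01}z+c_{11}xz$ is real stable, then $c_{10}c_{01}\ge c_{00}c_{11}$.

## 4 Overview of Proofs

**A single replication.** The polynomial $N_1(S)$ is the determinant of a sum of independently sampled rank-one matrices, and its mean is positive. If its fourth moment were comparable to the square of its second moment, it would be positive with good probability. This comparison can fail badly. We show that it can always be restored, up to a factor $e^{O(d)}$, by shrinking at most $d/p$ of the matrices. Stability ensures that the mean stays positive, and multi-affinity lets us undo the shrinking at the end.

The difficulty is that the matrices are not symmetric, so cancellation could make the second moment tiny. We therefore choose the weights together with a change of basis, by a fixed-point argument. At the fixed point, a single quantity $P_*$ bounds the second moment from below and the fourth moment from above.

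**The counterexamples.** Part (a) of Theorem 1.3 uses rows of rapidly decreasing length, so that each fit is determined by its $d$ longest rows. Part (b) makes the coefficient a shifted product of $d$ averages. Each average is stable, but nearly vanishes when exactly one outlier is sampled. Part (c) uses outliers that oppose the conclusion individually and support it in pairs.

**Averaging.** The obstacle to averaging $\beta(S)$ is the denominator $D(S)$. A Gaussian integral writes $1/D(S)$ as a nonnegative combination of the indicators $\mathbf 1[S\subseteq R]$. Against each indicator, the numerator averages to a multiple of $N(R)$. This produces a mixture of the regressors $\beta(R)$. The law of $|R|$ is then forced, because the mixture must have the correct total mass for every $p$.

## A Proof of Theorem 1.2

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables, and let $\sigma^2=p(1-p)$. The main step is the following statement about arbitrary rank-one matrices.

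**Theorem A.1.** *Let $u_i,v_i\in\mathbb R^d$ for $i\in[n]$, and let $\kappa\ge1$. There is $w\in[0,1]^n$, with at most $d/(\sigma^2\kappa^2)$ entries less than $1$, such that $F=\det(\sum_i\xi_iw_iu_iv_i^\top)$ satisfies*
$$\mathbb EF^4\le(e^{24}\kappa^2)^d\,(\mathbb EF^2)^2 .$$

Zero matrices can be given weight $1$ and ignored, so we assume that all $u_i$ and $v_i$ are nonzero.

### A.1 Choosing the weights

Fix $\epsilon>0$. Given $w\in[0,1]^n$ and $a,b\in\mathbb R_{\ge0}^n$, define
$$M=p\sum_iw_iu_iv_i^\top,\qquad A=\epsilon I+\sum_ia_iu_iu_i^\top,\qquad B=\epsilon I+\sum_ib_iv_iv_i^\top,$$
$$\Lambda=(A+MB^{-1}M^\top)^{-1},\qquad\Gamma=(B+M^\top A^{-1}M)^{-1},$$
and the positive numbers
$$\lambda_i=u_i^\top\Lambda u_i,\qquad\gamma_i=v_i^\top\Gamma v_i,\qquad\theta_i=u_i^\top A^{-1}u_i.$$
We want
$$a_i=\sigma^2w_i^2\gamma_i,\qquad b_i=\sigma^2w_i^2\lambda_i,\qquad w_i=\min\{1,\ \kappa/\sqrt{\theta_i\gamma_i}\}.\tag{2}$$
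Since $\Lambda,\Gamma\preceq I/\epsilon$, the right-hand sides define a continuous self-map of the box
$$0\le a_i\le\|v_i\|^2/\epsilon,\qquad 0\le b_i\le\|u_i\|^2/\epsilon,\qquad 0\le w_i\le1.$$
By Brouwer's theorem, (2) has a solution. Fix one, and note that all its coordinates are positive. Put
$$s_i=\sigma^2w_i^2,\qquad\rho_i=w_i\sqrt{\theta_i\gamma_i},\qquad G=\sum_i\xi_iw_iu_iv_i^\top,\qquad P_*=\frac{\det A}{\det\Gamma}.$$
By (2), we have $\rho_i\le\kappa$, with equality when $w_i<1$. Moreover,
$$\sigma^2\sum_i\rho_i^2=\sum_ia_i\theta_i=\operatorname{tr}\big(A^{-1}(A-\epsilon I)\big)\le d.\tag{3}$$
So at most $d/(\sigma^2\kappa^2)$ of the weights are less than $1$.

### A.2 The second moment

The next lemma is a form of the capacity inequality of [AO17]. We include a proof in our normalization.

**Lemma A.2.** *Let $P(x,z)$ be a multi-affine polynomial in $2n$ variables with nonnegative coefficients, such that $P(x,-z)$ is real stable. Let $s_i>0$, $\alpha_i\in(0,1)$ and $c>0$. Suppose that $P(x,z)\ge c\prod_i\big(x_iz_i/(s_i\alpha_i)\big)^{\alpha_i}$ for all positive $x,z$. Then*
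$$\prod_i(1+s_i\partial_{x_i}\partial_{z_i})P\,\Big|_{x=z=0}\ \ge\ c\,e^{-\sum_i\alpha_i}.$$

*Proof.* First let $n=1$ and $P=c_{00}+c_{10}x+c_{01}z+c_{11}xz$. Applying (S3) to $P(x,-z)$ gives $c_{10}c_{01}\le c_{00}c_{11}$. Take the infimum of $P$ over $xz=t$ and use Cauchy–Schwarz:
$$c\Big(\frac t{s\alpha}\Big)^\alpha\le c_{00}+2\sqrt{c_{10}c_{01}t}+c_{11}t\le\big(\sqrt{c_{00}}+\sqrt{c_{11}t}\big)^2\le(c_{00}+sc_{11})\Big(1+\frac ts\Big).$$
Setting $t=s\alpha/(1-\alpha)$ yields $c_{00}+sc_{11}\ge c(1-\alpha)^{1-\alpha}\ge ce^{-\alpha}$.

For general $n$, let $P'=(1+s_n\partial_{x_n}\partial_{z_n})P|_{x_n=z_n=0}$. It is multi-affine with nonnegative coefficients, and $P'(x,-z)$ is real stable by (S2). Fix positive values for the first $n-1$ pairs of variables. By (S2), the case $n=1$ applies to $P$ as a polynomial in the last pair. It shows that $P'$ satisfies the hypothesis with $ce^{-\alpha_n}$ in place of $c$. Induction completes the proof. ∎

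**Lemma A.3.** $\mathbb E\det(\epsilon^2I+G^\top G)\ge e^{-d}P_*$.

*Proof.* Keeping $M$ fixed, define
$$P(x,z)=\det\begin{pmatrix}\epsilon I+\sum_ix_iu_iu_i^\top&M\\-M^\top&\epsilon I+\sum_iz_iv_iv_i^\top\end{pmatrix}.$$

*Step 1: a formula for the expectation.* This computation is in the style of [MSS15, KLS20]. Let $Y_i$ be the $2d\times2$ matrix with columns $(u_i,0)$ and $(0,v_i)$, and let $C=\left(\begin{smallmatrix}x_i&t\\-t&z_i\end{smallmatrix}\right)$. For invertible $Q$ and $W=Y_i^\top Q^{-1}Y_i$,
$$\det(Q+Y_iCY_i^\top)=\det Q\cdot\big(1+\operatorname{tr}(CW)+(x_iz_i+t^2)\det W\big).$$
So this quadratic polynomial has equal coefficients at $t^2$ and $x_iz_i$. By continuity the same holds for singular $Q$. Hence averaging over a centered $t$ of variance $s_i$, at $x_i=z_i=0$, has the same effect as applying $1+s_i\partial_{x_i}\partial_{z_i}$ at $x_i=z_i=t=0$.

Now $G=M+\sum_it_iu_iv_i^\top$, where the variables $t_i=(\xi_i-p)w_i$ are independent and centered, with variances $s_i$. Treating one index at a time gives
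$$\prod_i(1+s_i\partial_{x_i}\partial_{z_i})P\,\Big|_{x=z=0}=\mathbb E\det\begin{pmatrix}\epsilon I&G\\-G^\top&\epsilon I\end{pmatrix}=\mathbb E\det(\epsilon^2I+G^\top G).$$

*Step 2: properties of $P$.* Let $Q_0$ be the matrix defining $P$, at $x=z=0$. Its symmetric part is positive definite, so $\det Q_0>0$ and the symmetric part of $Q_0^{-1}$ is also positive definite. Let $Y=(Y_1\cdots Y_n)$. The polynomial $P$ is multi-affine, and its coefficients are $\det Q_0$ times the principal minors of $Y^\top Q_0^{-1}Y$. These minors are nonnegative, because that matrix has positive semidefinite symmetric part.

Negating the second block row writes $(-1)^dP(x,-z)$ in the form (S1). So $P(x,-z)$ is real stable.

*Step 3: the lower bound on $P$.* Schur complements give $P(a,b)=\det B/\det\Lambda=\det A/\det\Gamma=P_*$. Differentiating these expressions shows that $\partial_{x_i}\log P=\lambda_i$ and $\partial_{z_i}\log P=\gamma_i$ at $(a,b)$. Set $\alpha_i=s_i\lambda_i\gamma_i>0$. By (2),
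$$\alpha_i=a_i\lambda_i=b_i\gamma_i,\qquad a_ib_i=s_i\alpha_i.$$
We have $\alpha_i<1$, because $P$ is multi-affine with nonnegative coefficients and $P(0,0)>0$. Since $\Lambda\preceq A^{-1}$, (3) gives $\sum_i\alpha_i\le d$.

Finally, $\log P$ is convex in $(\log x,\log z)$, as $P$ has nonnegative coefficients. Its tangent plane at $(a,b)$ gives
$$P(x,z)\ge P_*\prod_i\Big(\frac{x_iz_i}{a_ib_i}\Big)^{\alpha_i}=P_*\prod_i\Big(\frac{x_iz_i}{s_i\alpha_i}\Big)^{\alpha_i}.$$
The claim follows from Lemma A.2 and Step 1. ∎

### A.3 The fourth moment

**Lemma A.4.** $\mathbb E\det(G)^4\le(e^{22}\kappa^2)^dP_*^2$.

*Proof.* Let $H=A^{-1/2}G\,\Gamma^{1/2}$, so that $\det(G)^2=P_*\det(H)^2$. Define
$$g=\log\det(I+HH^\top)+\log\det(I+\kappa^{-2}HH^\top).$$
Then $\det(H)^4\le\kappa^{2d}e^g$, so it suffices to show that $\mathbb Ee^g\le e^{22d}$.

We first bound $\mathbb Eg$. We have $H=\sum_i\xi_iH_i$, where $H_i$ has rank one and norm $\rho_i$. Also $(\mathbb EH)^\top(\mathbb EH)=\Gamma^{1/2}M^\top A^{-1}M\,\Gamma^{1/2}\preceq I$. Using $\log\det(I+Z)\le\operatorname{tr}Z$ and (3),
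$$\mathbb Eg\le2\,\mathbb E\|H\|_F^2=2\Big(\|\mathbb EH\|_F^2+\sigma^2\sum_i\rho_i^2\Big)\le4d.$$

Next, for any $d\times d$ matrix $Z$ and any rank-one $\Delta$,
$$\det\big(I+(Z+\Delta)(Z+\Delta)^\top\big)\le(1+\|\Delta\|)^2\det(I+ZZ^\top).\tag{4}$$
Indeed, $\det(I+ZZ^\top)^{1/2}$ is the volume spanned by the rows of $(I\ \,Z)$. After multiplying on the left by an orthogonal matrix, adding $\Delta$ moves only the first row, by a vector of length $\|\Delta\|$. That row is at distance at least $1$ from the span of the others, since $I+ZZ^\top\succeq I$. This proves (4).

As $\kappa\ge1$ and $\rho_i\le\kappa$, we have $(1+\rho_i)(1+\rho_i/\kappa)\le1+3\rho_i$. So by (4), flipping $\xi_i$ changes $g$ by at most $c_i=2\log(1+3\rho_i)$. The $i$-th increment of the Doob martingale of $g$ is therefore $(\xi_i-p)\delta_i$, where $|\delta_i|\le c_i$ and $\delta_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Expanding the exponential,
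$$\mathbb E\big[e^{(\xi_i-p)\delta_i}\mid\xi_1,\dots,\xi_{i-1}\big]\le1+\sigma^2(e^{c_i}-1-c_i)\le1+18\sigma^2\rho_i^2,$$
where the last step uses $\log(1+t)\ge t-t^2/2$. Multiplying over $i$ and applying (3) gives $\mathbb Ee^{g-\mathbb Eg}\le e^{18d}$. ∎

*Proof of Theorem A.1.* By Lemmas A.3 and A.4, for each $\epsilon>0$ there are weights, at most $d/(\sigma^2\kappa^2)$ of them less than $1$, with
$$\mathbb E\det(G)^4\le(e^{24}\kappa^2)^d\big(\mathbb E\det(\epsilon^2I+G^\top G)\big)^2.$$
The permitted weight vectors form a finite union of faces of $[0,1]^n$, which is compact. Both sides are continuous in $(w,\epsilon)$. Now let $\epsilon\to0$ along a sequence on which the weights converge. ∎

### A.4 From moments to replication

*Proof of Theorem 1.2.* Let $u_i=X_i$ and let $v_i$ be row $i$ of $X^{(1)}$, so that $N_1(w)=\det(\sum_iw_iu_iv_i^\top)$. Put $h=\min\{k,d/p\}$ and $\kappa^2=d/(\sigma^2h)$. Then $1\le\kappa^2\le2d/(ph)$. Take $w$ and $F$ from Theorem A.1, and let $U=\{i:w_i<1\}$, so that $|U|\le h$.

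By multi-affinity, $N_1(w)$ is a convex combination of the values $N_1(R)$ with $R\supseteq[n]\setminus U$. These are positive by $k$-stability. Hence $\mathbb EF=p^dN_1(w)>0$, and so $\mathbb E|F|\le2\,\mathbb E\max\{F,0\}$. As in [AGK04], Hölder's inequality gives
$$\frac{(\mathbb EF^2)^{3/2}}{(\mathbb EF^4)^{1/2}}\le\mathbb E|F|\le2(\mathbb EF^4)^{1/4}\Pr[F>0]^{3/4}.$$
Thus $\Pr[F>0]\ge2^{-4/3}(e^{24}\kappa^2)^{-d}$.

It remains to remove the weights. Let $S=\{i:\xi_i=1\}$. Then $F$ is a convex combination of the values $N_1(S')$ with $S\setminus U\subseteq S'\subseteq S$. So if $F>0$, one of these sets $S'$ confirms the conclusion. For each fixed $S'$,
$$\Pr[S'\subseteq S\subseteq S'\cup U]=(1-p)^{-|U\setminus S'|}\Pr[S=S']\le e^{2d}\Pr[S=S'],$$
since $1-p\ge e^{-2p}$ and $p|U|\le d$. Summing over the confirming sets $S'$ gives $\Pr[F>0]\le e^{2d}\operatorname{Rep}_p$. Therefore
$$\operatorname{Rep}_p\ge2^{-4/3}e^{-26d}\Big(\frac{ph}{2d}\Big)^d\ge\Big(e^{-28}\,\frac{ph}d\Big)^d.\qquad∎$$

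## B Proof of Theorem 1.3

In parts (a) and (b) we show that $D(w)>0$ and $\beta_1(w)>0$ whenever $n-\|w\|_1$ is at most the stated budget. By compactness the same holds for a slightly larger budget, so the stability strictly exceeds the stated one.

### B.1 Rows of decreasing length

**Lemma B.1.** *For all $\ell_0\ge\dots\ge\ell_{n-d}$ and $\eta>0$, there is a dataset in general position such that $|\beta_1(S)-\ell_{K(S)}|\le\eta$ whenever $|S|\ge d$, and $|L(t)-\ell_t|\le\eta$ for $t=0,\dots,n-d$.*

*Proof.* Let $\delta>0$ be small. We choose the rows in order, keeping $e_1,X_1,\dots,X_j$ in general position. The first $d-1$ samples are otherwise arbitrary. For $j\ge d$ we set $y_j=\ell_{j-d}X_{j1}$, and arrange that every $d$-subset $J$ with largest element $j$ satisfies:

1. $|\beta_1(J)-\ell_{j-d}|\le\eta/2$;
2. $D(J)\le\delta D(J')$ for all $d$-subsets $J'\subseteq[j-1]$.

If $X_j$ were $e_1$, then $X_J$ would be invertible and equation $j$ would force $\beta_1(J)=\ell_{j-d}$. So property 1 holds for a generic $X_j$ near $e_1$. Scaling $(X_j,y_j)$ by a small positive factor preserves $\beta(J)$ and gives property 2.

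Suppose that at least $d$ of $w_1,\dots,w_j$ are at least $1/n$. By property 2, the sets $J\not\subseteq[j]$ carry at most a fraction $2^nn^d\delta$ of the weight in (1). All the values $\beta_1(J)$ lie in an interval of length $\ell_0-\ell_{n-d}+\eta$. So we may fix $\delta$ in advance such that omitting these sets from (1) changes $\beta_1(w)$ by at most $\eta/2$.

For $w=S$, take $j=K(S)+d$. Only one set $J$ of positive weight remains, and its largest element is $j$. This proves the first claim. Taking $S=\{t+1,\dots,n\}$ gives $L(t)\le\ell_t+\eta$.

If $n-\|w\|_1\le t$, take $j=t+d$. Then $w_1+\dots+w_j\ge d$, so at least $d$ of these weights are at least $1/n$. Every remaining $J$ has $\beta_1(J)\ge\ell_t-\eta/2$. Hence $L(t)\ge\ell_t-\eta$. ∎

*Proof of (a).* Apply the lemma with $\eta=1/2$, $\ell_t=1$ for $t\le k$, and $\ell_t=-1$ for $t>k$. Then $L(k)>0$, and $S$ confirms the conclusion exactly when $|S\cap[k+d]|\ge d$. This has probability at most $\binom{k+d}dp^d\le(2e\,pk/d)^d$. ∎

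### B.2 A product of averages

*Proof of (b).* Split the samples into $d$ blocks of size $q=n/d$, so that $pq\ge Cd$. In each block, mark $r=\lfloor1/(4p)\rfloor$ samples as outliers. Then $1/8\le pr\le1/4$. Set $g_i=1-pq$ for outliers and $g_i=1$ otherwise.

Give sample $i$ of block $l$ the residual $\delta^l(\beta_l-g_i\beta_{l-1})$, with the convention $\beta_0=1$. That is, $(X_i,y_i)=\delta(e_1,g_i)$ if $l=1$, and $(X_i,y_i)=\delta^l(e_l-g_ie_{l-1},0)$ otherwise.

Consider the compact set of $w\in[0,1]^n$ that give each block total weight at least $1$. On this set $D(w)>0$, since one row from each block forms an invertible triangular matrix. The $l$-th normal equation is
$$\sum_{i\in\text{block }l}w_i(\beta_l-g_i\beta_{l-1})=\delta^2\sum_{i\in\text{block }l+1}w_ig_i(\beta_{l+1}-g_i\beta_l),$$
with right-hand side $0$ when $l=d$. At $\delta=0$ this system is triangular with diagonal entries at least $1$. So as $\delta\to0$, the coefficient $\beta_d(w)$ converges uniformly to $\Pi(w)=\prod_l\bar g_l$, where $\bar g_l$ is the $w$-weighted mean of the $g_i$ in block $l$.

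Fix $\delta$ so that the error is less than $3^{-d}-4^{-d}$, which is at most $2^{-d}-3^{-d}$. Subtract $3^{-d}$ times column $d$ from $y$, and move that column to the first position. The new first coefficient is positive if $\Pi(w)\ge2^{-d}$, and negative if $\Pi(w)\le4^{-d}$.

*Stability.* If $n-\|w\|_1\le q/2$, then each block retains weight at least $q/2$. Hence $\bar g_l\ge1-pqr/(q/2)\ge1/2$ for all $l$, and the coefficient is positive.

*Replication.* Suppose that $S$ contains $V$ samples of a given block, of which $O$ are outliers. Let $Z=|1-pqO/V|$ if $V\ge pq/2$, and $Z=0$ otherwise. The blocks give independent copies $Z_1,\dots,Z_d$ of $Z$. Put $\tau=1/50$. By the Chernoff and Markov inequalities,
$$\operatorname{Rep}_p\le de^{-pq/8}+\Pr\Big[\prod_l4Z_l>1\Big]\le de^{-pq/8}+\big(\mathbb E(4Z)^\tau\big)^d.$$
Define the constant $\eta$ by $(8\eta)^\tau=0.01$. Let $\mathcal E$ be the event that $O=1$ and $|V-pq|\le\eta pq$. On $\mathcal E$ we have $Z\le2\eta$. Since $\Pr[O=1]\ge pr(1-pr)\ge7/64$, Chebyshev's inequality gives $\Pr[\mathcal E]\ge0.1$ for large $C$. Also $\mathbb EZ\le1+2pr\le3/2$. Applying Hölder's inequality on the complement of $\mathcal E$,
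$$\mathbb E(4Z)^\tau\le0.01+6^\tau\,0.9^{1-\tau}\le0.95.$$
For large $C$ we conclude that $\operatorname{Rep}_p\le0.01^d+0.95^d\le0.96^d$. ∎

### B.3 Outliers on a hyperbola

*Proof of (c).* Let $r=1/p$, $H=4pn$ and $x_j=(2n+2)^j$. The samples $(X_{i1},X_{i2},y_i)$ come in three groups:

1. $n-11r$ copies of $(1,0,1)$;
2. $10r$ copies of $(0,1,0)$;
3. the outliers $(x_j,1,-H/x_j)$, for $j\in[r]$.

Let $W_1,W_2,W_3$ be the total weights of the groups. Minimizing over $\beta_2$ leaves a quadratic in $\beta_1$. It is strictly convex if $W_1>0$, or if $W_2,W_3>0$. Its minimizer then has the sign of
$$\Phi=W_1+\frac1{W_2+W_3}\sum_{i<j}w_iw_j(X_{i1}-X_{j1})(y_i-y_j).$$
Here the sum is over pairs from groups 2 and 3, and the second term is $0$ if $W_2+W_3=0$.

The product $(X_{i1}-X_{j1})(y_i-y_j)$ is $0$ within group 2, is $-H$ between the two groups, and is at least $2nH$ within group 3. The pairs within group 3 have total weight at least $W_3(W_3-1)/2$. So if $W_3\ge2$, the sum is at least $HW_3(n-W_2)\ge0$; in particular $\beta_1([n])>0$. If $W_3<2$, the second term of $\Phi$ is at least $-2H$. In both cases $\Phi\ge W_1-8pn$, which is positive when $\|w\|_1>8pn+11r$. This proves the stability bound.

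Now suppose that $S$ has $W_3=1$, $W_2\ge1$ and $W_1<2pn$. Then $\Phi\le W_1-H/2<0$. These three events are independent. Their probabilities are at least $1/e$, $1-e^{-10}$ and, by Chebyshev's inequality, $19/20$. The product exceeds $1/3$. ∎

## C Proof of Theorem 1.4

**Lemma C.1.** *There are numbers $c(R)\ge0$, defined when $D(R)>0$ and depending only on $X$, such that $1/D(S)=\sum_{R\supseteq S}c(R)$ whenever $D(S)>0$.*

*Proof.* For $\zeta,\zeta'\in\mathbb R^d$, let $f_i=\exp(-\langle X_i,\zeta\rangle^2-\langle X_i,\zeta'\rangle^2)\in(0,1]$. The Gaussian integral formula gives
$$\frac1{D(S)}=\pi^{-d}\iint\prod_{i\in S}f_i\,d\zeta\,d\zeta'.$$
Define
$$c(R)=\pi^{-d}\iint\prod_{i\in R}f_i\prod_{i\notin R}(1-f_i)\,d\zeta\,d\zeta'.$$
Summing the integrand over $R\supseteq S$ gives $\prod_{i\in S}f_i$. ∎

*Proof of Theorem 1.4.* Put $\mu(R)=c(R)D(R)$ for $|R|\ge d$. Let $S$ contain each sample independently with probability $p$. Since $N$ is multi-affine and homogeneous of degree $d$,
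$$\mathbb E\big[N(S)\mathbf 1[S\subseteq R]\big]=(1-p)^{n-|R|}p^dN(R).$$
Recall that $N(S)=0$ when $|S|<d$. So (1) and Lemma C.1 give
$$\mathbb E\big[\beta(S)\mathbf 1[|S|\ge d]\big]=\sum_{|R|\ge d}p^d(1-p)^{n-|R|}\mu(R)\,\beta(R).\tag{5}$$
The same computation with $D$ in place of $N$ gives
$$\Pr[|S|\ge d]=\sum_{t=0}^{n-d}p^d(1-p)^t\sum_{|R|=n-t}\mu(R).$$
On the other hand, the event $|S|\ge d$ is the disjoint union of the events $K(S)=t$ for $0\le t\le n-d$, and these have probabilities $\binom{t+d-1}tp^d(1-p)^t$. The two expressions agree for all $p$. Comparing coefficients,
$$\sum_{|R|=n-t}\mu(R)=\binom{t+d-1}t.\tag{6}$$
Thus $\nu_t(T)=\mu([n]\setminus T)/\binom{t+d-1}t$ is a probability distribution on $t$-subsets, and it depends only on $X$.

Let $\bar\beta^{(t)}=\mathbb E_{T\sim\nu_t}\beta([n]\setminus T)$. Then (5) says that for all $p$,
$$\sum_{m=d}^np^m(1-p)^{n-m}\sum_{|S|=m}\big(\beta(S)-\bar\beta^{(K(S))}\big)=0.$$
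The polynomials $p^m(1-p)^{n-m}$ are linearly independent, so each inner sum vanishes. This is the claimed identity. ∎

**Remark C.2.** A version of the formula holds without general position, for instance with a binary treatment. The proof of (5) is unchanged if $|S|\ge d$ and $|R|\ge d$ are replaced by $D(S)>0$ and $D(R)>0$. Equation (6) then holds with "$\le$". To see this, perturb $X$ into general position and note that, by Möbius inversion, $c(R)=\sum_{R'\supseteq R}(-1)^{|R'\setminus R|}/D(R')$ is continuous in $X$ wherever $D(R)>0$.

## D Proof of Theorem 1.5

Every $t$-subset $T$ satisfies $\beta_1([n]\setminus T)\ge L(t)$, so the inequality follows from Theorem 1.4. For sharpness, take the dataset of Lemma B.1. It has $|L(t)-\ell_t|\le\eta$ for all $t$, and hence $|\beta_1(S)-L(K(S))|\le2\eta$ for every $S$ with $|S|\ge d$. Averaging over the $m$-subsets completes the proof. ∎
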